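# Learning with Diverse Base Classifiers: Optimal Sample Size and Near-Optimal Error

Claude

*Autonomous unpublished manuscript*

**Abstract.** Suppose that $k$ of $n$ base classifiers err independently, each with advantage $\gamma$, and that the others are arbitrary. Let $b$ be the error of a majority vote over the $k$ good ones. For constant $\gamma$, Dasgupta and Long showed that boosting attains error $e^{-\Omega(k)}+O(k^{3/2}\log(nk/\delta)/m)$ from $m$ examples. We improve both terms. For every fixed $\eta>0$, a polynomial-time algorithm that knows neither $k$ nor $\gamma$ reaches error $(1+\eta)b$ from a number of examples logarithmic in $n$. For odd $k$ and $n\ge k^3$, we also determine, up to constant factors, the number of examples needed for every small target error above $b$. A nearly linear-time version of the algorithm attains this optimum for all targets down to $b\,e^{\gamma\sqrt k}$. If sparse noisy parities are hard to detect, the exponent of the running time must depend on $\eta$.

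## 1 Introduction

Boosting [24, 8] builds an accurate classifier from a pool of inaccurate ones. Its success is usually explained in terms of margins [25], and that explanation has by now been made very precise [10, 11, 12, 18, 19]. It starts from the premise that the pool supports a vote with large margins.

Dasgupta and Long [6] studied one reason why a pool should support a good vote, namely diversity. In their model, a pool $H$ of $n$ base classifiers contains an unknown subset $H^*$ of $k$ classifiers that err independently, each with probability at most $1/2-\gamma$. The rest of the pool is unrestricted. A learner who knew $H^*$ could take a majority vote and guarantee error

$$b=\Pr\big(\mathrm{Bin}(k,\tfrac12+\gamma)<k/2\big)+\tfrac12\Pr\big(\mathrm{Bin}(k,\tfrac12+\gamma)=k/2\big)\le e^{-2\gamma^2k}.$$

No smaller error can be guaranteed. The main theorem of [6] says that, for constant $\gamma$, Boost-by-Majority tuned to $k$ and $\gamma$ has error

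$$e^{-\Omega(k)}+O\!\left(\frac{k^{3/2}\log(nk/\delta)}{m}\right)\tag{1}$$

with probability $1-\delta$, given $m$ examples. The first term that comes out of the proof is at least $e^{-\gamma^2k/8}$, a small power of $b$. Barutcuoglu, Long and Servedio [2] later matched the known guarantee for this model with a much faster one-pass booster.

General tools already improve on (1). The hinge-loss analysis of Winnow [20, 9], with an online-to-batch conversion [21], gives $e^{-\Omega(k)}+O(\log(n/\delta)/m)$ for constant $\gamma$ and large $k$. We regard this as the baseline. It leaves open whether an efficient learner can approach $b$ itself, and how many examples each level of error requires.

In this paper we answer both questions. For every $\eta>0$ there is a degree $D$, independent of $k$ and $n$, such that an algorithm running in time $\tilde O(n^Dm)$ has error

$$(1+\eta)\,b+O_\eta\!\left(\frac{(1+\gamma k)^{2D}\log(n/\delta)}{m}\right).\tag{2}$$

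This is part of Theorem 1, which also covers unequal advantages, where the benchmark is the optimally weighted vote. Next, for odd $k$ and $n\ge k^3$, Theorem 2 shows that the number of examples necessary and sufficient for a small error $\epsilon>b$ is

$$\Theta\!\left(\frac{\epsilon}{(\epsilon-b)^2}\left(\min\left\{k,\ \frac{\gamma^2k^2}{\ln^2(\epsilon/b)}\right\}\ln n+\ln\frac1\delta\right)\right).\tag{3}$$

The coefficient of $\ln n$ inside the parentheses thus rises from about $1/\gamma^2$ to $k$ as the target falls toward $b$. Our algorithm with $D=1$ attains (3) whenever $\epsilon\ge b\,e^{\gamma\sqrt k}$. This threshold is $b^{1-o(1)}$ as $b\to0$. Finally, Theorem 3 shows that the exponent in the running time for (2) must grow as $\eta\to0$, under a standard hardness assumption.

The margin lower bounds of [10, 18] do not give (3), since their hard distributions are not required to contain independent classifiers. We place the difficulty on a rare event, as in [7], and arrange the remaining examples so that independence is restored exactly.

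Earlier methods do not give (2) either. Searching over subsets takes time about $n^k$. Polynomial regression [14] has an additive guarantee, and its degree grows as the additive error, here $\eta b$, shrinks. The margin-based methods of [26, 3] use polynomials whose degree grows with the inverse margin, which here grows with $k$. The closest result is Daniely's approximation scheme for halfspaces [5]. It combines polynomial regression with a localization step that relies on uniformly distributed instances.

Our argument needs no localization. We show that the probability that the hidden vote has margin at most $t$, in the natural units, is $O(be^t)$. A polynomial that approximates the sign function against the fixed weight $e^{-|t|}$ therefore has an excess hinge loss that is small *relative to $b$*, however small $b$ is. The components of the algorithm are known: Winnow over products of features [16], a randomly chosen threshold [14], and selection on held-out data [21].

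## 2 Preliminaries

### 2.1 The model

Fix $\gamma_0<1/2$. The letters $c$ and $C$, and asymptotic notation, stand for positive constants that depend only on $\gamma_0$ and may change from line to line.

A learner is given a set $H$ of at most $n$ functions from a countable domain $\mathcal X$ to $\{-1,1\}$. It also receives $m$ independent examples from a distribution $\mathbb P$ on $\mathcal X\times\{-1,1\}$. Write $\operatorname{err}(h)=\mathbb P(h(x)\ne y)$. We take $m$ even and $\delta\le1/2$.

Let $\gamma_1,\dots,\gamma_k\in(0,\gamma_0]$. The pair $(H,\mathbb P)$ is *$(\gamma_1,\dots,\gamma_k)$-diverse* if there are $g_1,\dots,g_k\in H$ such that the signs $yg_i(x)$ are mutually independent and $\operatorname{err}(g_i)\le 1/2-\gamma_i$. If every $\gamma_i$ equals $\gamma$, we say *$(k,\gamma)$-diverse*. This is the model of [6].

Let $z_1,\dots,z_k$ be independent signs with $\Pr(z_i=1)=1/2+\gamma_i$, and define

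$$\lambda_i=\operatorname{artanh}(2\gamma_i),\qquad \Lambda=\sum_i\lambda_i,\qquad T=\sum_i\lambda_iz_i,\qquad b=\Pr(T<0)+\tfrac12\Pr(T=0).$$

The $\lambda_i$ are the optimal voting weights for independent voters [22], and $2\gamma_i\le\lambda_i\le C\gamma_i$. With equal advantages, $b$ is as in the introduction and $\Lambda=\Theta(\gamma k)$.

The actual margin $T'=y\sum_i\lambda_ig_i(x)$ stochastically dominates $T$. Hence $\mathbf E\,\psi(T')\le\mathbf E\,\psi(T)$ for every nonincreasing $\psi$.

### 2.2 The algorithm

Let $G_D$ be the list of all signed products $\pm h_1\cdots h_j$ with $1\le j\le D$ and $h_1,\dots,h_j\in H$. Its length is at most $(2n)^D$. The subroutine $\mathrm{Pass}(D,\eta,R)$, where $0<\eta\le 1$, uses the first half of the sample.

- Let $W_1$ be the uniform distribution on $G_D$.
- For $t=1,\dots,m/2$:
  - Set $f_t=R\sum_{g\in G_D}W_t(g)\,g$.
  - If $y_tf_t(x_t)<1$, let $W_{t+1}(g)\propto W_t(g)\exp(2\eta\,y_tg(x_t)/R)$. Otherwise let $W_{t+1}=W_t$.
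- Repeat $K=\lceil(2/\eta)\ln(8/\delta)\rceil$ times:
  - Draw $t\in\{1,\dots,m/2\}$ and $\tau\in[-1,1]$ uniformly.
  - Record the *candidate* $h=\operatorname{sign}(f_t-\tau)$, with penalty $\rho(h)=\frac2m\ln\frac{32RK}{\delta}$.

The main algorithm has parameters $D$, $\eta$ and $\delta$.

- For each $R\in\{1,2,4,\dots\}$ with $R\le m$, run $\mathrm{Pass}(1,1,R)$ and $\mathrm{Pass}(D,\eta,R)$.
- Output the candidate $\hat h$ minimizing $\sqrt{\widehat{\operatorname{err}}(h)}+2\sqrt{\rho(h)}$, where $\widehat{\operatorname{err}}$ is the error rate on the second half of the sample.

This takes $O\big((2n)^Dm\ln m\,\ln(1/\delta)/\eta\big)$ arithmetic operations. For $D=\eta=1$ the time is nearly linear in $nm$, and the output is a thresholded weighted vote over $H$.

### 2.3 Main result

**Theorem 1.** *There is a function $D(\eta)=(1/\eta)^{O(1/\eta)}$ such that, for every $(\gamma_1,\dots,\gamma_k)$-diverse pair, the following both hold with probability at least $1-\delta$.*

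*(a) For any setting of $D$ and $\eta$, and for all $\Delta\ge1$,*
$$\operatorname{err}(\hat h)\le C\left(b\,e^{\Delta}+\frac{(\Lambda/\Delta)^2\ln(2n)+\ln(1/\delta)}{m}\right).$$

*(b) If $\eta\le1/2$ and $D=D(\eta)$, then, with $C_\eta$ depending only on $\eta$,*
$$\operatorname{err}(\hat h)\le(1+C\eta)\,b+C_\eta\,\frac{(1+\Lambda)^{2D}\ln(2n/\delta)}{m}.$$

Rescaling $\eta$ in (b) gives (2). With equal advantages, the choice $\Delta=\gamma^2k$ in (a) recovers the baseline from the introduction. The whole range of $\Delta$ is needed to match the lower bound of Section 5.

## 3 Some Lemmas

The first two lemmas concern the algorithm. They follow standard arguments [20, 9, 21], with the leading constant kept close to 1.

**Lemma 1.** *Let $f^*$ be a linear combination of members of $G_D$ whose coefficients have total absolute value at most $R$. Let $L^*=\sum_{t\le m/2}(1+\eta-y_tf^*(x_t))_+$. With probability at least $1-\delta/4$, some candidate $h$ of $\mathrm{Pass}(D,\eta,R)$ satisfies*
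$$\operatorname{err}(h)\le\frac{(1+\eta)^2}{m}\left(L^*+\frac{R^2D\ln(2n)}{2\eta}+\frac{2\ln(8/\delta)}{\eta}\right).$$

*Proof.* Since $G_D$ is closed under negation, $f^*=R\sum_gW^*(g)g$ for some distribution $W^*$. Put $v_t=y_tf_t(x_t)$ and $v_t^*=y_tf^*(x_t)$. In a round with an update, Hoeffding's lemma bounds the logarithm of the normalizer by $2\eta v_t/R^2+2\eta^2/R^2$. Therefore
$$\mathrm{KL}(W^*\|W_t)-\mathrm{KL}(W^*\|W_{t+1})\ge\frac{2\eta}{R^2}(v_t^*-v_t-\eta).$$
Summing over these rounds and using $\mathrm{KL}(W^*\|W_1)\le D\ln(2n)$, we get
$$\sum_t(1-v_t)_+\le L^*+\frac{R^2D\ln(2n)}{2\eta}.\tag{4}$$

Let $\ell_t$ be the probability over $\tau$ that $\operatorname{sign}(f_t(x_t)-\tau)\ne y_t$. Then $\ell_t\le\frac12(1-v_t)_+$. The conditional mean of $\ell_t$ given the earlier examples is $e_t=\mathbf E_\tau\operatorname{err}(\operatorname{sign}(f_t-\tau))$.

Because $\ell_t\in[0,1]$, the process $\exp\sum_{s\le t}\big((1-e^{-\eta})e_s-\eta\ell_s\big)$ is a supermartingale. Markov's inequality and $1-e^{-\eta}\ge\eta/(1+\eta)$ give, with probability at least $1-\delta/8$,
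$$\sum_te_t\le(1+\eta)\Big(\sum_t\ell_t+\frac{\ln(8/\delta)}\eta\Big).\tag{5}$$

Given the sample, each candidate has expected error $\bar e=\frac2m\sum_te_t$. It therefore has error at most $(1+\eta)\bar e$ with probability at least $\eta/2$. The probability that all $K$ candidates fail this is at most $\delta/8$. Combining with (4) and (5) proves the lemma. □

**Lemma 2.** *Let $\hat e$ be the error rate, on $m'$ independent examples, of a fixed classifier with error $e$. For $\rho>0$,*
$$\Pr\big(|\sqrt{\hat e}-\sqrt e|>2\sqrt\rho\big)\le2\exp(-m'\rho).$$
*Consequently, with probability at least $1-\delta/4$, for every candidate $h$ and every $\theta\in(0,1]$,*
$$\operatorname{err}(\hat h)\le(1+\theta)\operatorname{err}(h)+32\rho(h)/\theta.$$

*Proof.* Outside an event of the stated probability, Bernstein's inequality gives $|\hat e-e|\le\sqrt{2e\rho}+\rho$. This implies $\sqrt{\hat e}\le\sqrt e+\sqrt\rho$. It also implies $\sqrt e-\sqrt{\hat e}\le2\sqrt\rho$: this is trivial if $e\le4\rho$, and otherwise follows on dividing by $\sqrt e$.

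A candidate from a pass at scale $R$ has failure probability $\delta/(16RK)$, and these probabilities sum to at most $\delta/4$. If no candidate fails, the selection rule gives $\sqrt{\operatorname{err}(\hat h)}\le\sqrt{\operatorname{err}(h)}+4\sqrt{\rho(h)}$. Squaring finishes the proof. □

We now turn to the hidden vote. Let $\mu$ be the law of $\sum_i\lambda_i\xi_i$ for independent fair signs $\xi_i$, and let $B=\prod_i(1-4\gamma_i^2)^{1/2}$. Each $z\in\{-1,1\}^k$ has probability $B2^{-k}e^{\sum_i\lambda_iz_i}$, and $\mu$ is symmetric. Hence
$$\Pr(T\in dt)=Be^t\mu(dt),\qquad b=\frac B2\int e^{-|t|}\mu(dt).\tag{6}$$

The Chernoff bound gives $\Pr(T\le t)\le Be^t$. This is too weak for us, because $B/b$ is unbounded. As in the Bahadur–Rao method [1], we sharpen it with a normal approximation to $\mu$.

**Lemma 3.** *For every real $t$, $\Pr(T\le t)\le Cbe^t$.*

*Proof.* Let $\sigma^2=\sum_i\lambda_i^2$ and $L=\max\{1,\operatorname{artanh}2\gamma_0\}$. By the Berry–Esseen theorem, the distribution function of $\mu$ is everywhere within $\sum_i\lambda_i^3/\sigma^3\le L/\sigma$ of that of $N(0,\sigma^2)$. So every interval $I$ of length 1 has $\mu(I)\le\min\{1,3L/\sigma\}$.

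If $\sigma\ge10L$, the same approximation gives $\mu([-10L,10L])\ge(0.24\cdot20L-2L)/\sigma\ge2L/\sigma$. If $\sigma<10L$, Chebyshev's inequality gives $\mu([-20L,20L])\ge3/4$. In either case, by (6),
$$\mu(I)\le2\mu([-20L,20L])\le4e^{20L}\,b/B.$$
Therefore $\Pr(T\le t)\le B\sum_{j\ge0}e^{t-j}\mu\big((t-j-1,t-j]\big)\le Cbe^t$. □

Next we construct the polynomial. Let $\|\cdot\|$ be the $L^2$ norm for the probability density $1/(\pi\cosh t)$ on the real line. The following lemma uses the classical Meixner–Pollaczek polynomials. Bizeul and Klartag [4] use them for approximation under exponential weights, and Koehler and Wu [17] give related bounds for subexponential distributions.

**Lemma 4.** *The distance in $\|\cdot\|$ from $\cos(\omega t)$ to the polynomials of degree at most $J$ is at most $\tanh^{J+1}(\pi|\omega|/2)$.*

*Proof.* The variable $X=2t/\pi$ has the hyperbolic secant distribution, so $\mathbf Ee^{sX}=1/\cos s$ for $|s|<\pi/2$. Define real polynomials $P_j$ of degree $j$ by
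$$\Psi(z,X)=(1+z^2)^{-1/2}e^{X\arctan z}=\sum_{j\ge0}P_j(X)z^j,\qquad|z|<1.$$
For small $z=\tan\alpha$ and $z'=\tan\alpha'$,
$$\mathbf E\,\Psi(z,X)\Psi(z',X)=\frac{\cos\alpha\cos\alpha'}{\cos(\alpha+\alpha')}=\frac1{1-zz'}.$$
Comparing Taylor coefficients shows that the $P_j$ are orthonormal.

Put $s=\pi\omega/2$ and $z=i\tanh s$. Then $e^{i\omega t}=(\cosh s)^{-1}\sum_jP_j(X)(i\tanh s)^j$. The terms with $j>J$ have total squared norm $\tanh^{2J+2}s$. Taking real parts proves the lemma. □

**Lemma 5.** *For $0<\eta\le1/2$ there is an odd nondecreasing polynomial $q$, of degree $D(\eta)=(1/\eta)^{O(1/\eta)}$, such that*
$$q(\eta)=1\qquad\text{and}\qquad\int_\eta^\infty q'(t)e^{-t}\,dt\le48\eta.$$

*Proof.* Let $r=\lceil\ln(1/\eta)\rceil$, $\omega=e/\eta$ and $\Omega=r\omega$. Let $U$ be a sum of $r$ independent variables uniform on $[-\omega,\omega]$, and set
$$\varphi(t)=\mathbf E\cos(Ut)=\left(\frac{\sin\omega t}{\omega t}\right)^r.$$
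Since $|U|\le\Omega$, we have $\varphi\ge1/2$ on $[0,1/\Omega]\subseteq[0,\eta]$. Also, using $re^{1-r}\le1$,
$$\int_\eta^\infty\varphi^2\le\eta e^{-2r}=\frac{re^{1-r}e^{-r}}{\Omega}\le\frac\eta\Omega.$$

Let $P$ be the orthogonal projection of $\varphi$ onto the polynomials of degree at most $J=\lceil e^{\pi\Omega}\ln(80\Omega/\eta)\rceil$. It is even. Lemma 4, averaged over $U$, and the inequality $\tanh s\le1-e^{-2s}$ for $s\ge0$ give $\|P-\varphi\|^2\le\eta/(80\Omega)$.

We have $e^{-t}\le1/\cosh t$ for $t\ge0$, and $\pi\cosh t\le5$ on $[0,1]$. Hence
$$\int_\eta^\infty P^2e^{-t}\,dt\le\frac{2\eta}\Omega+2\pi\|P-\varphi\|^2\le\frac{3\eta}\Omega,$$
$$\int_0^\eta P^2\,dt\ge\int_0^{1/\Omega}\Big(\frac{\varphi^2}2-(P-\varphi)^2\Big)dt\ge\frac1{8\Omega}-5\|P-\varphi\|^2\ge\frac1{16\Omega}.$$
Take $q(t)=\int_0^tP^2\big/\int_0^\eta P^2$. Its degree is at most $2J+1$. □

The last lemma is the key to part (b). It says that one fixed polynomial has nearly optimal hinge loss for every $k$ and every choice of advantages.

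**Lemma 6.** *For $q$ as in Lemma 5, $\ \tfrac12\mathbf E(1-q(T))_+\le(1+C\eta)\,b$.*

*Proof.* Let $\bar q$ be $q$ clipped to $[-1,1]$. Since $q$ is odd,
$$(1-q(t))_+=(1-\bar q(t))+(q(-t)-1)_+.$$
For the first term, (6) and the symmetry of $\mu$ give
$$\mathbf E(1-\bar q(T))=B\int\Big(e^{-|t|}+(1-|\bar q(t)|)\sinh|t|\Big)\mu(dt).$$
The second summand vanishes for $|t|\ge\eta$. For $|t|<\eta$ it is at most $\frac12(e^{2\eta}-1)e^{-|t|}\le2\eta e^{-|t|}$. So $\mathbf E(1-\bar q(T))\le2(1+2\eta)b$.

For the second term, Lemmas 3 and 5 give
$$\mathbf E(q(-T)-1)_+=\int_\eta^\infty q'(t)\Pr(T<-t)\,dt\le Cb\int_\eta^\infty q'(t)e^{-t}\,dt\le48C\eta b.$$
Adding the two bounds proves the lemma. □

## 4 Proof of Theorem 1

Each part uses Lemma 1 once, together with a bound on $L^*$ that fails with probability at most $\delta/8$. Including Lemma 2, the total failure probability is at most $2(\delta/4+\delta/8)+\delta/4=\delta$. In each part we may assume that the chosen $R$ is at most $m$, since otherwise the claimed bound exceeds 1 for suitable constants.

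*Part (a).* It suffices to treat the value of $\Delta$ that minimizes the bound, which does not depend on the sample. Lemma 3 gives $1=\Pr(T\le\Lambda)\le Cbe^\Lambda$, so the claim is trivial if $\Delta>\Lambda$.

Otherwise, let $R$ be the power of two in $[2\Lambda/\Delta,4\Lambda/\Delta)$. Apply Lemma 1 to $\mathrm{Pass}(1,1,R)$ with $f^*=(2/\Delta)\sum_i\lambda_ig_i$. Writing $T'_t$ for the value of $T'$ on example $t$, we have $L^*\le2\sum_t(\Delta-T_t')_+$. By domination and Lemma 3,
$$\mathbf E\,e^{(\Delta-T')_+/2}\le1+\int_0^\infty\tfrac12e^{s/2}\,Cbe^{\Delta-s}\,ds=1+Cbe^\Delta.$$
Markov's inequality, applied to the product over the examples, gives $L^*\le C(mbe^\Delta+\ln(1/\delta))$ with probability at least $1-\delta/8$.

Lemma 1 now supplies a candidate that satisfies the bound in (a). Its penalty is $O((R+\ln(1/\delta))/m)$. Lemma 2 with $\theta=1$ transfers the bound to $\hat h$.

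*Part (b).* Let $A$ be the sum of the absolute values of the coefficients of $q$. It depends only on $\eta$. Set
$$f^*=(1+\eta)\,q\Big(\sum_i\lambda_ig_i\Big).$$
Expanding the powers expresses $f^*$ over $G_D$ with total absolute coefficient at most $2A(1+\Lambda)^D$. Let $R$ be the least power of two that is at least this number.

Since $q$ is odd, $yf^*(x)=(1+\eta)q(T')$. So $L^*$ is a sum of $m/2$ independent copies of $(1+\eta)(1-q(T'))_+$, each lying in $[0,R+2]$. Since $q$ is nondecreasing, domination and Lemma 6 bound the mean of each copy by $2(1+C\eta)b$. By Bernstein's inequality, with probability at least $1-\delta/8$,
$$L^*\le(1+\eta)\,\mathbf EL^*+\frac{CR\ln(1/\delta)}\eta\le(1+C\eta)\,mb+\frac{CR\ln(1/\delta)}\eta.$$

By Lemma 1, some candidate of $\mathrm{Pass}(D,\eta,R)$ has error at most $(1+C\eta)b+C_\eta R^2\ln(2n/\delta)/m$. Its penalty is at most $C_\eta R\ln(1/\delta)/m$. Lemma 2 with $\theta=\eta$ gives (b). □

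## 5 The optimal sample size

In this section $k$ is odd and every advantage equals $\gamma$. Write $\lambda=\operatorname{artanh}2\gamma$ and $s(v)=\sum_iv_i$. The law of $(z_1,\dots,z_k)$ is
$$\mathbb V(v)=B\,2^{-k}e^{\lambda s(v)},$$
and $B\ge b$ by (6).

All our hard distributions have the following form. An instance is a pair $(\iota,X)$, where $\iota$ is a tag and $X$ is a $k\times N$ sign matrix. The base classifiers are the $kN$ entries of $X$. We generate a pair $(\iota,Z)$ and an independent fair label $y$, and set $X=yZ$. A vector $w\in[N]^k$ selects one classifier from each row, and $Z_w=(Z_{1w_1},\dots,Z_{kw_k})$ records which of them are correct.

A *scheme* consists of

- a distribution $\mathbb Q$ on pairs $(\iota,Z)$ with $\iota\ne0$, invariant under $Z\mapsto-Z$;
- distributions $\mathbb Q_w=(1+\phi_w)\mathbb Q$, under which $Z_w$ has a law $\nu$ that does not depend on $w$;
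- a number $a\in(0,1/2]$ with $a\nu\le\mathbb V$.

The distribution $\mathbb P_w$ produces a *rare* example from $\mathbb Q_w$ with probability $a$. Otherwise it produces a *common* example: the tag is 0, a vector $v$ is drawn from $(\mathbb V-a\nu)/(1-a)$, and all of row $i$ of $Z$ is filled with $v_i$. Under $\mathbb P_w$ the vector $Z_w$ has law exactly $\mathbb V$, so the pair is $(k,\gamma)$-diverse. Common examples carry no information about $w$.

For a classifier $h$, let $F_h(\iota,Z)=\Pr_y(h(\iota,yZ)\ne y)$. Then $F_h(\iota,Z)+F_h(\iota,-Z)=1$, so $F_h$ has mean $1/2$ under $\mathbb Q$. With inner products taken in $L^2(\mathbb Q)$, the rare examples contribute
$$a\big(\tfrac12+\langle F_h,\phi_w\rangle\big)\tag{7}$$
to the error of $h$ under $\mathbb P_w$.

Call $(a,\nu)$ *ordered* if $(\mathbb V-a\nu)(v)\ge(\mathbb V-a\nu)(-v)$ whenever $s(v)>0$. In that case, pairing $v$ with $-v$ shows that the common examples contribute at least
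$$b-a\,\nu(s<0).\tag{8}$$
The same argument with $a=0$ shows that no error below $b$ can be guaranteed.

The first lemma limits what rare examples reveal. It uses the second-moment method for mixtures (see [13]). Let $J(w,w')$ be the number of coordinates in which $w$ and $w'$ agree.

**Lemma 7.** *There is an absolute constant $N_0$ for which the following holds. Let $N\ge\max\{k^2,N_0\}$, $0<\kappa\le1$ and $\Gamma\ge\sqrt\kappa/22$. Suppose that, for all $h,w,w'$,*
$$|\langle F_h,\phi_w\rangle|\le\Gamma,\qquad 0\le\langle\phi_w,\phi_{w'}\rangle\le e^{\kappa J(w,w')}-1.$$
*Say that an output $h$ fails if $\langle F_h,\phi_w\rangle>-\Gamma/2$.*

*(i) Let $w$ be uniform. Conditioned on seeing exactly $M$ rare examples, where $(M+1)\kappa\le\frac14\ln N$, any learner fails with probability at least $1/5$.*

*(ii) If a learner using $m$ examples fails with probability at most $\delta<1/10$ for every $w$, then $m\ge\ln N/(16a\kappa)$ and $(1-a)^m\le5\delta$.*

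*Proof.* Fix the learner's coins, the labels, the positions of the rare examples, and the common examples. All of these are independent of $w$. The rare examples have density $L_w=\prod_{t\le M}(1+\phi_w(\iota_t,Z_t))$ with respect to $\mathbb Q^M$. Since $|F_h|\le1$, the Cauchy–Schwarz inequality gives
$$\big(\mathbf E\langle F_h,\phi_w\rangle\big)^2=\big(\mathbf E_{\mathbb Q^M}\langle F_h,\mathbf E_wL_w\phi_w\rangle\big)^2\le\mathbf E_{w,w'}\big(1+\langle\phi_w,\phi_{w'}\rangle\big)^M\langle\phi_w,\phi_{w'}\rangle.$$
The right side is at most $\kappa\,\mathbf E\,Je^{(M+1)\kappa J}$, where $J\sim\mathrm{Bin}(k,1/N)$. This is at most $\kappa\theta e^\theta$, where $\theta=ke^{(M+1)\kappa}/N\le N^{-1/4}$.

For $N_0$ large, the mean of $\langle F_h,\phi_w\rangle$ is therefore at least $-\Gamma/5$. A variable with such a mean that is bounded above by $\Gamma$ exceeds $-\Gamma/2$ with probability at least $1/5$. This proves (i).

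If $m<\ln N/(16a\kappa)$, then with probability at least $1/2$ we have $M\le2am$, and (i) applies. The learner would then fail with probability at least $1/10$. Also, $M=0$ has probability $(1-a)^m$. This proves (ii). □

The second lemma collects two elementary facts.

**Lemma 8.** *Let $\xi$ be uniform on $\{-1,1\}^r$.*

*(i) $\Pr(|s(\xi)|\ge\sqrt r/2)\ge3/16$.*

*(ii) Let $\xi'$ share a fixed set of $j$ coordinates with $\xi$, its other coordinates being fresh fair signs. If $\psi$ is invariant under permutations of coordinates, then $0\le\operatorname{Cov}(\psi(\xi),\psi(\xi'))\le(j/r)\,\mathbf E\psi^2$.*

*Proof.* Part (i) is the Paley–Zygmund inequality for $s(\xi)^2$, using $\mathbf Es(\xi)^4\le3r^2$.

In (ii), the covariance is the sum of the squared Fourier coefficients $\hat\psi(S)^2$ over nonempty subsets $S$ of the shared coordinates. These coefficients depend only on $|S|$. The sum includes a fraction $\binom jl/\binom rl\le j/r$ of the sets of each size $l\ge1$. □

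Let $m^*$ be the least $m$ for which some learner has error at most $\epsilon$, with probability at least $1-\delta$, on every $(k,\gamma)$-diverse pair with $|H|\le n$. The learner may know all the parameters, use unlimited time, and output any classifier.

**Theorem 2.** *There is a constant $c>0$ such that, if $k$ is odd, $n\ge k^3$, $b<\epsilon\le c$ and $\delta\le c$, then*
$$m^*=\Theta\!\left(\frac{\epsilon}{(\epsilon-b)^2}\Big(d\ln n+\ln\frac1\delta\Big)\right),\qquad d=\min\left\{k,\frac{\gamma^2k^2}{\ln^2(\epsilon/b)}\right\}.$$
*If $\epsilon\ge b\,e^{\gamma\sqrt k}$, the algorithm of Section 2.2 with $D=\eta=1$ attains this bound.*

*Proof.* Let $\ell=\ln(\epsilon/b)$. Chebyshev's inequality and Lemma 3 give
$$\tfrac34\le\Pr\big(T\le2\gamma\lambda k+2\lambda\sqrt k\big)\le Cb\,e^{2\gamma\lambda k+2\lambda\sqrt k}.$$
By taking $c$ small, we may therefore assume that $\gamma^2k$, and hence $k$, exceeds any given constant.

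*Upper bound.* Suppose $\ell\ge\gamma\sqrt k$. Apply Theorem 1(a) with $\Delta=\ell/2$. The first term is $C\epsilon e^{-\ell/2}\le\epsilon/2$, and $(\Lambda/\Delta)^2=O(d)$. So $O((d\ln n+\ln(1/\delta))/\epsilon)$ examples suffice.

Otherwise $d=k$. Minimize the training error over the at most $n^k$ majority votes of $k$ base classifiers. By the first statement of Lemma 2, with probability at least $1-\delta$ the result $h$ satisfies
$$\sqrt{\operatorname{err}(h)}\le\sqrt b+4\sqrt{(k\ln n+\ln(2/\delta))/m}.$$
Since $\sqrt\epsilon-\sqrt b\ge(\epsilon-b)/(2\sqrt\epsilon)$, the upper bound follows.

For the lower bound, take $N=\lfloor n/k\rfloor$. Then $N\ge k^2\ge N_0$ and $\ln N=\Theta(\ln n)$. We use three schemes.

*First scheme.* Let $\mathbb Q$ have a constant tag and uniform $Z$. Set
$$\phi_w=2^k\nu(Z_w)-1,\qquad a=4\epsilon,\qquad\Gamma=1/2.$$
We have $|\langle F_h,\phi_w\rangle|=|\mathbf E_{\mathbb Q_w}F_h-\frac12|\le\Gamma$. By (7), an output that fails has error greater than $\epsilon$.

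Choose $\nu=\mathbb V$. Then $1+\langle\phi_w,\phi_{w'}\rangle=(1+4\gamma^2)^{J(w,w')}$, so Lemma 7 applies with $\kappa=4\gamma^2$. It gives
$$m^*=\Omega\!\left(\frac{\gamma^{-2}\ln n+\ln(1/\delta)}\epsilon\right).\tag{9}$$

*Second scheme.* Let $r=\lceil9\ell^2/(\gamma^2k)\rceil$, so that $r\le10k/d$. If $r>\gamma^2k/144$, then $d=O(\gamma^{-2})$, and (9) already gives (10) below.

Otherwise, keep the first scheme but change $\nu$. Split the $k$ coordinates into $r$ blocks, each of size at least $k/(2r)$. Let $\nu$ be the uniform distribution conditioned on every block sum being at least half the square root of the block's size. By Lemma 8(i), the condition on each block has probability more than $1/11$. Hence $\nu\le11^r2^{-k}$.

On the support of $\nu$ we have $s(v)\ge\sqrt{rk}/3$. Both $\ell$ and $4r$ are at most $\gamma\sqrt{rk}/3$, so $\lambda s(v)\ge\ell+4r$ there. It follows that
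$$\mathbb V(v)\ge b\,2^{-k}e^{\ell+4r}\ge4\epsilon\,11^r2^{-k}\ge a\nu(v),$$
and the scheme is valid.

Apply Lemma 8(ii) to the density of each block, which has mean 1 and second moment at most 11. Multiplying over the blocks gives $1\le1+\langle\phi_w,\phi_{w'}\rangle\le\exp(22rJ(w,w')/k)$. So we may take $\kappa=22r/k\le\min\{1,220/d\}$, and Lemma 7 gives
$$m^*=\Omega\!\left(\frac{d\ln n+\ln(1/\delta)}\epsilon\right).\tag{10}$$
This proves the lower bound unless $\epsilon-b$ is less than a small constant times $b$.

*Third scheme.* Now let $r$ be the least odd integer with $r\ge1/\lambda^2$. Since $\gamma^2k$ is large, $k+1\ge2(r+1)$. Let $u_j$ be the probability mass function of a sum of $j$ fair signs. We claim that there is a constant $c_1\in(0,1]$ such that $a=c_1b$ satisfies
$$2a\,u_r(s)\le Be^{-\lambda|s|}u_k(s)\qquad\text{for all odd }s.\tag{11}$$

To prove the claim, note that
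$$b\le Bu_k(1)\sum_{s=1,3,\dots}e^{-\lambda s}\le\frac{Bu_k(1)}{2\lambda},\qquad u_r(1)\le r^{-1/2}\le\lambda.$$
Hence $b\,u_r(1)/u_k(1)\le B/2$. Next, for odd $j$ and odd $s$ with $1\le s\le j-2$,
$$\frac{u_j(s+2)}{u_j(s)}=\exp\Big(-2\operatorname{artanh}\frac{s+1}{j+1}\Big).$$
The derivative of $\operatorname{artanh}$ is at least 1. So passing from $s$ to $s+2$ multiplies $u_r/u_k$ by at most $e^{-(s+1)/(r+1)}$. For odd $s$ with $|s|\le r$, we obtain
$$\frac{b\,u_r(s)}{u_k(s)}\le\frac B2\exp\Big(-\frac{s^2-1}{4(r+1)}\Big)\le B\,e^{\lambda^2(r+1)-\lambda|s|}.$$
Since $\lambda^2(r+1)\le C$, this proves (11).

By (10), we may assume $\epsilon-b\le a/88$. Put $\beta=44(\epsilon-b)/a\le1/2$, and let $\psi(s)$ be $\lambda s$ clipped to $[-1,1]$.

Under $\mathbb Q$, the tag is a uniformly random set of $r$ rows, and the entries in those rows are independent fair signs. Each of the other $k-r$ rows is constant, and their signs are uniform subject to summing to zero. Set $\phi_w=\beta\psi(s(Z_w))$.

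The resulting $\nu$ is exchangeable and gives the sum $s$ probability $u_r(s)(1+\beta\psi(s))$. The law $\mathbb V$ is exchangeable and gives it probability $Be^{\lambda s}u_k(s)$. So (11) implies $a\nu\le\mathbb V$. It also implies that $(a,\nu)$ is ordered, since for $s>0$,
$$B(e^{\lambda s}-e^{-\lambda s})u_k(s)\ge2\lambda s\cdot2a\,u_r(s)\ge2a\beta\psi(s)u_r(s).$$

Let $\Gamma=\frac12-\nu(s<0)$, which equals $\frac12\mathbf E_{\mathbb Q}|\phi_w|$. Then $|\langle F_h,\phi_w\rangle|=|\langle F_h-\frac12,\phi_w\rangle|\le\Gamma$. Lemma 8(i) gives $\Gamma\ge3\beta/64\ge\beta/22$. By (7) and (8), an output that fails has error greater than $b+a\Gamma/2\ge\epsilon$.

Applying Lemma 8(ii) for each tag and averaging gives $0\le\langle\phi_w,\phi_{w'}\rangle\le\beta^2J(w,w')/k$. Lemma 7 with $\kappa=\beta^2/k$ yields
$$m^*\ge\frac{k\ln N}{16a\beta^2}.$$

For the dependence on $\delta$, let $\mathbb P_0$ be defined like $\mathbb P_w$, with $\mathbb Q$ in place of $\mathbb Q_w$. A learner trained on $\mathbb P_0$ has an output independent of $w$. By Lemma 7(i) with $M=0$, it fails for a uniform $w$ with probability at least $1/5$. If it fails with probability at most $\delta$ when trained on $\mathbb P_w$, then the Cauchy–Schwarz inequality gives
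$$\frac1{25}\le\delta\,\Big(\mathbf E_{\mathbb P_0}\frac{d\mathbb P_0}{d\mathbb P_w}\Big)^m=\delta\Big(1-a+a\,\mathbf E_{\mathbb Q}\frac1{1-\phi_w^2}\Big)^m\le\delta\,e^{2a\beta^2m}.$$
The equality uses the symmetry of $\phi_w$ under $\mathbb Q$. Thus $m^*=\Omega(\ln(1/\delta)/(a\beta^2))$.

Finally, $1/(a\beta^2)=\Theta(\epsilon/(\epsilon-b)^2)$ and $k\ge d$. This gives the lower bound in the remaining range. □

## 6 A computational limit

In the *$k$-sparse noisy parity problem*, one sees examples $(u,y')$ with $u$ uniform on $\{-1,1\}^N$. Either $y'$ is an independent fair sign, or it is the product of an unknown set of $k$ coordinates of $u$, flipped independently with probability $1/4$. The task is to decide which, with success probability $2/3$. The known algorithms take time $N^{\Omega(k)}$ (see [27]).

Like the reductions in [14, 15], ours uses the correlation between majority and parity. The construction of Section 5 lets us do so while keeping the good classifiers exactly independent.

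**Theorem 3.** *Let $k$ be odd and let $\eta=\gamma(1-2\gamma)^k/(16\sqrt k)$. Suppose that, on every $(k,\gamma)$-diverse pair with $n$ base classifiers, a learner runs in time $t(n)$ and has error at most $(1+\eta)b$ with probability at least $3/4$. Suppose also that its output can be evaluated in time $t(n)$. Then the $k$-sparse noisy parity problem can be solved in time $O_{k,\gamma}(N\,t(kN))$.*

*Proof.* Let $\chi(v)=\prod_iv_i$. For uniform $v$, the correlation $\mathbf E[\chi(v)\operatorname{sign}s(v)]$ has absolute value $2^{1-k}\binom{k-1}{(k-1)/2}\ge1/(2\sqrt k)$ [23, Section 5.3]. Let $\sigma$ be its sign, and set
$$\nu(v)=2^{-k}\big(1+\tfrac12\sigma\chi(v)\big),\qquad a=\gamma(1-2\gamma)^k.$$
Since $\mathbb V\ge2^{-k}(1-2\gamma)^k$, we have $a\nu\le\mathbb V$. For $s(v)>0$ we have $\mathbb V(v)-\mathbb V(-v)\ge4\gamma B2^{-k}\ge a2^{-k}$, so $(a,\nu)$ is ordered. Also $\frac12-\nu(s<0)\ge1/(8\sqrt k)$.

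Generate examples as follows. With probability $1-a$, produce a common example as in Section 5. Otherwise take a fresh $(u,y')$, use the tag 1, make every row of $X$ equal to $u$, and set $y=\sigma y'$.

In the parity case, let $w$ list the hidden coordinates. Since $k$ is odd, $Z_w$ has law $\nu$ on rare examples, so the pair is $(k,\gamma)$-diverse. With probability at least $3/4$, the learner's error is at most $(1+\eta)b\le b+\eta/2$.

In the other case, every classifier errs on half of the rare examples. By (8), its error is at least $b+a/(8\sqrt k)=b+2\eta$.

So we run the learner, enforcing its time limits, and test its output on $O(\eta^{-2})$ fresh examples. This distinguishes the two cases. □

Suppose that the parity problem requires time $N^{\Omega(k)}$. Then, for each fixed $\gamma$, the exponent of $n$ in any approximation scheme is $\Omega_\gamma(\log(1/\eta))$. For a scheme that handles all small $\gamma$, as ours does, taking $\gamma=1/k$ shows that the exponent is $\Omega(\eta^{-2/3})$.

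## 7 Conclusion

We have shown that a polynomial-time learner can come within any fixed factor greater than 1 of the error guaranteed by the hidden vote, whatever the other base classifiers do. We have also found the optimal sample size at every small target error above that level.

Several gaps remain. Our degree $D(\eta)$ is exponential in $1/\eta$, up to a logarithm in the exponent, while the conditional lower bound is polynomial. Part (b) of Theorem 1 is therefore a statement about complexity and not a practical method. Its output is also a vote over products of base classifiers, and we do not know whether a vote over $H$ with the same error can be found efficiently.

For $\epsilon<b\,e^{\gamma\sqrt k}$, we attain the optimal sample size only by exhaustive search. As long as $\epsilon\ge Cb$, the fast algorithm uses more examples by a factor of at most $O(\gamma^2k)$. It would be interesting to know whether efficient learners must pay this factor. Finally, our lower bound assumes $n\ge k^3$, and the optimal sample size for smaller pools is open.
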